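# On learning Decision Committees with arbitrary votes

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision committee classifies an instance by adding the vote vectors of the rules that the instance satisfies. Nock and Gascuel showed that committees are learnable when their monomials have constant length. We remove the bound on length when the attributes are independent. Committees with $s$ rules and $c$ classes, with monomials of any length and any real votes, are learnable from random examples under every product distribution, to error $\varepsilon$, in time $n^{O(\log(sc/\varepsilon))}$. This is the time known for DNF, and it is optimal for statistical query algorithms when $c$ and $1/\varepsilon$ are polynomial in $s$. The previous bound under the uniform distribution was $n^{O(\log^2(s/\varepsilon)/\varepsilon^2)}$. The same algorithm learns a threshold gate with arbitrary weights over $\mathrm{AC}^0$ circuits, to inverse polynomial error, in quasi-polynomial time.

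Both results follow from a general theorem. Merge the attributes at random into $k$ bits. If the resulting small problem can be learned from statistical queries with complexity $2^{k/C}$, for an absolute constant $C$, then the original problem can be learned from random examples in time $n^{O(k)}$.

## 1 Introduction

A decision committee is a set of rules, each made of a monomial and a vector with one real vote per class. An instance collects the votes of the monomials it satisfies and goes to the class with the largest total. Nock and Gascuel [NG95] defined this class. They learned its members with monomials of length at most $d$ by linear programming, in time $n^{O(d)}$. Without the bound on length, the class contains DNF, decision lists, and additive ensembles of decision trees with real values at the leaves. Its votes can differ enormously in size. The translation of a decision list in [NG95] already uses exponentially large ones.

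For two classes and arbitrary distributions, committees with $s$ rules are learnable in time $2^{\tilde O(\sqrt{n\log s})}$ (Hellerstein and Servedio [HS07]). Under the uniform distribution, DNF takes only $n^{O(\log(s/\varepsilon))}$ (Verbeurgt [Ver90]). Jackson, Klivans and Servedio [JKS02] obtained quasi-polynomial time for integer votes of quasi-polynomial size, even with $\mathrm{AC}^0$ circuits in place of monomials, and asked about arbitrary votes.

Gopalan and Servedio [GS10] approached that question with the low-degree algorithm [LMN93]. At constant error, they obtained quasi-polynomial time under the Gotsman–Linial conjecture, whose asymptotic form has now been proved [Ope26]. For committees this gives $n^{O(\log^2(s/\varepsilon)/\varepsilon^2)}$. That bound is trivial once $\varepsilon\le n^{-1/2}$, and the low-degree algorithm needs degree of order $1/\varepsilon^2$ even for a plain majority.

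We obtain the following bounds, shown for two classes.

| Conditions of the rules | Earlier, uniform distribution | Here, any product distribution |
|---|---|---|
| Monomials | $n^{O(\log^2(s/\varepsilon)/\varepsilon^2)}$ | $n^{O(\log(s/\varepsilon))}$ |
| Circuits of size $s$ and constant depth $D$ | $n^{\mathrm{polylog}(s/\varepsilon)/\varepsilon^2}$ | $n^{O(\log^{D-1}s\cdot\log(s/\varepsilon))}$ |

One might hope to ignore the rules longer than $d$ and use linear programming. These rules can corrupt a fraction $s2^{-d}$ of the labels, while the program needs about $n^d$ correct examples. Increasing $d$ only widens this gap.

We use the fact that long rules disappear *exactly* on most random subcubes. We also merge the free attributes of such a subcube into $O(\log(sc/\varepsilon))$ bits, so that the linear program on it no longer depends on $n$. A random sample will almost never contain a point of a given small cube. Our algorithm, IRC (Induction from Random Cubes), therefore builds a model of the labels that can stand in for the missing examples on most cubes at once.

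Several ingredients come from earlier work.

- Merging attributes at random is used by Peres [Per04] and in local correction [ABP+24]. Passing from a product distribution to Boolean cubes is used in [BOW10].
- Running a statistical query learner against a model, and correcting the model with its queries, is Feldman's idea [Fel12].
- Halfspaces are known to be learnable from statistical queries [BFKV98, DV08].

The closest general results use membership queries. Gheorghiu [Ghe27] combines predictors learned on random restrictions, and Oliveira and Santhanam [OS17] speed up barely non-trivial learners. The lifting theorem of [BLMT23] uses random examples, but works on a partition into subcubes of small codimension. To our knowledge, the simulation of small random cubes from random examples is new.

Section §2 gives the definitions, states the general theorem, and derives the results on committees. Section §3 describes IRC and proves the general theorem. Section §4 discusses what remains open.

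## 2 Definitions and theoretical results

### 2.1 Notations

Instances belong to $X=\Sigma^n$, where $2\le|\Sigma|\le n$. There are $c\ge2$ classes. A *literal* is any test on one attribute, and a *monomial* is a conjunction of literals.

A *committee* is a set of rules $(t_i,\vec v_i)$, with conditions $t_i:X\to\{0,1\}$ and votes $\vec v_i\in\mathbb R^c$. It assigns to $x$ a largest component of $\sum_it_i(x)\vec v_i$. Ties are broken by a fixed order on the classes, such as the order given by the default vector of [NG95]. DC is the class of committees whose conditions are monomials.

A *source* produces examples $(x,Y)$. The instance $x$ follows an unknown product distribution $\mu$. Given $x$, the class $Y$ has probability vector $\eta(x)\in[0,1]^c$. The error of a classifier $f$ is $\mathrm{err}(f)=\Pr[f(x)\ne Y]$.

A *statistical query* [Kea98] is a function $\phi:X\to[-1,1]^c$. An answer is *valid*, for tolerance $\tau\le1$, if it is within $\tau$ of $\mathbb E\langle\phi(x),\eta(x)\rangle$. Valid answers can be obtained with high probability by averaging over fresh examples.

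Fix an integer $k$ and a rate $0<\delta\le1$. Draw $u,u'$ independently from $\mu$. Independently for each attribute $i$, let $\pi(i)=0$ with probability $1-\delta$, and otherwise let $\pi(i)$ be uniform in $\{1,\dots,k\}$. The resulting *random cube* is the map $\sigma:\{0,1\}^k\to X$ given by

$$\sigma(a)_i=\begin{cases}u'_i&\text{if }\pi(i)\ne0\text{ and }a_{\pi(i)}=1,\\ u_i&\text{otherwise.}\end{cases}$$

For each fixed $a$, the point $\sigma(a)$ has law $\mu$. Each cube defines a source on $\{0,1\}^k$, with uniform instances and class probabilities $\eta\circ\sigma$.

A *local learner* $\mathcal A$ is a deterministic algorithm that asks $q$ statistical queries of tolerance $\tau$ on $\{0,1\}^k$ and outputs a classifier. It writes its queries and its output as circuits. We clock it so that it does this within time $T$ even when the answers are invalid. Let $\mathrm{err}_{\mathcal A}(\sigma)$ be the largest error of its output on the source defined by $\sigma$, over all sequences of valid answers.

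Throughout, $0<\varepsilon<1/2$. Our time bounds also bound the number of examples and the time needed to evaluate the output classifier.

### 2.2 Learning on small cubes is enough

**Theorem 1** *There is an absolute constant $C$ with the following property. Let $\mathcal A$ be a local learner, put $M=qc/(\tau\varepsilon)$, and suppose that $k\ge C\log M$. For every source, IRC outputs with probability at least $0.99$ a classifier of error at most*

$$\mathbb E_\sigma[\mathrm{err}_{\mathcal A}(\sigma)]+\varepsilon .$$

*It runs in time $\mathrm{poly}(T,k)\cdot M^{O((\log n)/\delta)}$. It needs only unlabeled instances and statistical queries to the source.*

The proof is in Section §3. A first consequence is a gap in the possible complexities of learning.

**Proposition 1** *Let a class of Boolean functions be closed under replacing variables by constants, variables or negated variables. Suppose that a deterministic statistical query algorithm learns it under the uniform distribution, with time and inverse tolerance $2^{o(n)}\mathrm{poly}(1/\varepsilon)$. Then it is learnable under every product distribution on $\{0,1\}^n$ in time $n^{O(\log(1/\varepsilon))}$.*

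**Proof** Take $\delta=1$. If $f$ is in the class, so is $f\circ\sigma$. Use the given algorithm as the local learner, with accuracy $\varepsilon/2$, and apply Theorem 1 with $\varepsilon/2$. For all large $k$ we have $C\log M\le k/2+O(\log(1/\varepsilon))$. So some $k=O(\log(1/\varepsilon))$ meets the hypothesis, and then $M$ and $T$ are polynomial in $1/\varepsilon$. □

### 2.3 DC is learnable, whatever its votes

Call $f:\{0,1\}^k\to\{1,\dots,c\}$ a *machine of degree $d$* if there are polynomials $p_1,\dots,p_c$ of degree at most $d$ such that $p_{f(a)}(a)>p_\alpha(a)$ for all $a$ and all $\alpha\ne f(a)$. We need a multiclass form of the statistical query learnability of halfspaces. We include a short proof by cutting planes, a method also used with statistical queries in [FGV17].

**Proposition 2** *Let $1\le d\le k$ and $N=c\sum_{j\le d}\binom kj$. There is a local learner with $q,1/\tau,T\le\mathrm{poly}(N/\varepsilon)$ that has the following property. If its answers are within $2\tau$ of the exact answers for a machine $f$ of degree $d$, then its output differs from $f$ on at most a fraction $\varepsilon$ of $\{0,1\}^k$.*

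**Proof** Encode $c$ polynomials by their coefficient vector $W\in\mathbb R^N$. For $\alpha\neq Y$, we have $p_Y(a)-p_\alpha(a)=\langle W,\zeta(a,Y,\alpha)\rangle$ for a nonzero vector $\zeta(a,Y,\alpha)\in\{-1,0,1\}^N$.

The inequalities $\langle W,\zeta(a,f(a),\alpha)\rangle\ge1$ have a common solution. By Cramer's rule they have one with entries at most $N!$ in absolute value. Let $Q$ be the set of $W$ of norm at most $N\cdot N!+1$ for which all these inner products are non-negative. Then $Q$ is convex and contains a ball of radius $1/N$.

We use the shallow-cut ellipsoid method [GLS88, §3.3]. It maintains an ellipsoid $\{W:(W-W_0)^\top A^{-1}(W-W_0)\le1\}$ containing $Q$. To continue, it needs a vector $\gamma\ne0$ such that

$$\langle\gamma,W-W_0\rangle\le\frac{\sqrt{\gamma^\top A\gamma}}{N+1}\qquad\text{for all }W\in Q.\tag{1}$$

Given the two radii above, it can continue for only $\mathrm{poly}(N)$ steps, and it uses numbers of polynomial length.

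At each step, compute a rational matrix $G$ with $A\preceq GG^\top\preceq4A$. This is done by rounding up the square roots in a Cholesky factorization of $A$. Every $W\in Q$ is then $W_0+Gv$ with $|v|\le1$.

Let $f_0$ be the classifier defined by $W_0$. To an example $(a,Y)$ with $f_0(a)\ne Y$, attach the vector

$$\omega=G^\top\zeta/\|G^\top\zeta\|_\infty,\qquad\text{where }\zeta=\zeta(a,Y,f_0(a)).$$

When $Y=f(a)$, we have $\langle W_0,\zeta\rangle\le0\le\langle W,\zeta\rangle$ for every $W\in Q$. Hence $\langle v,\omega\rangle\ge0$.

Divide the misclassified examples into $2N$ cells, according to the first coordinate of $\omega$ that equals $\pm1$ and its sign. For a cell $E$, let $\bar\omega=\mathbb E[\omega1_E]$, with labels given by $f$. Then $|\bar\omega|\ge\Pr[E]$ and $\langle v,\bar\omega\rangle\ge0$. With $N$ queries we obtain an estimate $\hat\omega$ within distance $\kappa=2\tau\sqrt N$ of $\bar\omega$.

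If some cell has $|\hat\omega|\ge2(N+1)\kappa$, take $\gamma=-(G^\top)^{-1}\hat\omega$. Then

$$\langle\gamma,W-W_0\rangle=-\langle\hat\omega,v\rangle\le\kappa
\qquad\text{and}\qquad|\hat\omega|^2\le4\gamma^\top A\gamma,$$

which gives (1). Otherwise every cell has probability at most $(2N+3)\kappa$, and we output $f_0$. Its error is at most $2N(2N+3)\kappa$, which is at most $\varepsilon$ for a suitable $\tau=\Theta(\varepsilon/N^{5/2})$. □

We now say which conditions are allowed in the rules. Given $u,u'\in X$, a condition $t$ defines a function $t_{u,u'}$ on $\{0,1\}^n$, in which bit $i$ selects $u_i$ or $u'_i$. A *$\delta$-restriction* independently leaves each bit free with probability $\delta$, and otherwise fixes it uniformly. Call $t$ *$\delta$-simple* if, for all $u,u'$ and all integers $d\ge0$, a $\delta$-restriction of $t_{u,u'}$ has real degree greater than $d$ with probability at most $2^{-d}$.

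- Monomials are $\frac13$-simple. Indeed, $t_{u,u'}$ is constant or a conjunction. Each of its literals becomes free, true or false with equal probability. Degree greater than $d$ requires the first $d+1$ literals that are not made true to be all free.
- AND/OR circuits over literals, of depth $D$ and size $S$, are $\delta$-simple for $\delta=1/O(\log S)^{D-1}$. Here $t_{u,u'}$ is a Boolean circuit of no greater depth or size. A $\delta$-restriction of such a circuit has decision tree depth at least $j$ with probability at most $(\delta\cdot O(\log S)^{D-1})^j$ (see Rossman [Ros19], and Tal [Tal17] for degree).

**Theorem 2** *There is an absolute constant $C_0$ with the following property. Suppose that some committee with at most $s$ rules, $\delta$-simple conditions and arbitrary real votes has error at most $(\varepsilon/sc)^{C_0}$ on the source. Then a classifier of error at most $\varepsilon$ can be found from random examples, with probability at least $0.99$, in time*

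$$n^{O(\log(sc/\varepsilon)/\delta)}.$$

*In particular, DC is learnable under every product distribution in time $n^{O(\log(sc/\varepsilon))}$. For conditions of constant depth $D$ and size $S$, the time is $n^{O(\log^{D-1}S\cdot\log(sc/\varepsilon))}$.*

**Proof** Let $f$ be the committee and $\nu$ its error. Put $d=\lceil\log_2(4sc/\varepsilon)\rceil$ and $k=C_1d$, where $C_1$ is a large integer constant. Take the local learner of Proposition 2 with accuracy $\varepsilon/4$. We may assume that $\tau\le\varepsilon/4$. We shall apply Theorem 1 with $\varepsilon/4$.

We have $N\le c(3C_1)^d$ and $c/\varepsilon\le2^d$. Hence $\log M=O(d\log C_1)$, with an absolute implied constant. So $k\ge C\log M$ once $C_1$ is large enough. With $C_1$ fixed, $M$ and $T$ are polynomial in $sc/\varepsilon$. Choose $C_0$ so that $\nu\le\varepsilon\tau/16$.

A random cube can be generated by drawing $u,u'$, applying a $\delta$-restriction, and identifying each free bit with one of $a_1,\dots,a_k$. Identifying bits does not increase degree. So, except with probability $s2^{-d}\le\varepsilon/4$, every $t_i\circ\sigma$ has degree at most $d$. In that case $f\circ\sigma$ is a machine of degree $d$: add small constants to the class totals to break the ties in the prescribed order.

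Let $\nu(\sigma)$ be the error of $f\circ\sigma$ on the source defined by $\sigma$. Its mean is $\nu$, so $\nu(\sigma)\le\tau/2$ except with probability $\varepsilon/8$.

When both events hold, valid answers are within $2\tau$ of the exact answers for $f\circ\sigma$. Therefore $\mathrm{err}_{\mathcal A}(\sigma)\le\varepsilon/4+\tau/2\le3\varepsilon/8$. Altogether $\mathbb E_\sigma[\mathrm{err}_{\mathcal A}(\sigma)]\le3\varepsilon/4$, and Theorem 1 gives the result. □

*Remark:* the labels on which the committee errs may be chosen adversarially. The permitted rate of such errors depends neither on $n$ nor on the votes.

### 2.4 Negative results

The exponent for DC matches a known lower bound. Blum *et al.* [BFJ+94] show that learning a class with $P$ pairwise uncorrelated functions takes $P^{\Omega(1)}$ statistical queries, or tolerance $P^{-\Omega(1)}$. A parity of $\ell=\lfloor\log_2s\rfloor$ bits is a committee with at most $s$ rules and votes in $\{0,1\}$. These $\binom n\ell$ parities are pairwise uncorrelated under the uniform distribution. Together with Theorem 2, whose learner uses statistical queries, this gives:

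**Proposition 3** *Let $2\le s\le2^{\sqrt n}$ and $\varepsilon\le1/4$, with $c$ and $1/\varepsilon$ polynomial in $s$. Under the uniform distribution on $\{0,1\}^n$, the statistical query complexity of DC with $s$ rules is $n^{\Theta(\log s)}$. This holds both for votes in $\{-1,0,1\}$ and for arbitrary real votes.*

Parities also show that the hypothesis $k\ge C\log M$ cannot be dropped from Theorem 1. For constant $k$, a local learner can query every point of its cube. Without the hypothesis, IRC would learn all parities from polynomially many statistical queries of inverse polynomial tolerance.

## 3 Learning from random cubes: the IRC algorithm

IRC maintains a *model* $h:X\to[0,1]^c$. To classify $x$, it draws a cube through $x$ and runs $\mathcal A$ on that cube, answering the queries from $h$. The model need not be close to $\eta$. It only has to give valid answers.

Subsection §3.1 measures how far a model is from doing so. Subsection §3.2 constructs features that improve it, §3.3 combines them, and §3.4 bounds the running time. The parameters are

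$$m=\Big\lceil\frac{200qc^2}{\varepsilon\tau^2}\Big\rceil,\quad\xi=\frac1m,\quad\lambda=\frac\xi c,\quad B=\frac3{\lambda^2},\quad L=\Big\lceil\frac{8\ln n}\delta\Big\rceil,\quad H=\frac{c^2}{\xi\lambda^{2L}}.$$

Thus $m$ and $B$ are $M^{O(1)}$, and $H=M^{O(L)}$.

We write $|\cdot|$ for the Euclidean norm. For functions $F,F'$ from the support of $\mu$ to $\mathbb R^c$, let $(F,F')=\mathbb E_\mu\langle F(x),F'(x)\rangle$ and $\|F\|_p^p=\mathbb E_\mu|F(x)|^p$.

### 3.1 Running the local learner on a model

A *frame* $\theta$ consists of the following independent choices:

- an unlabeled instance $y\sim\mu$, and a map $\pi$ drawn as in §2.1;
- uniform points $b$, $b'$ and $w_{j,l}$ of $\{0,1\}^k$, for $j\le q$ and $l\le m$;
- a uniform index $J\in\{1,\dots,q\}$.

For $a\in\{0,1\}^k$, the *overwrite* $\theta_a:X\to X$ replaces $x_i$ by $y_i$ whenever $\pi(i)\ne0$ and $a_{\pi(i)}\ne b_{\pi(i)}$. The frame defines a cube through $x$, namely $\sigma(a)=\theta_a(x)$. It satisfies $\sigma(b)=x$.

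**Proposition 4** *If $x\sim\mu$ is independent of $\theta$, then $\sigma$ is a random cube, independent of $(b,b',w,J)$.*

**Proof** Fix $\pi$ and $(b,b',w,J)$. Put $(u_i,u'_i)=(y_i,x_i)$ if $\pi(i)\ne0$ and $b_{\pi(i)}=1$. Put $(u_i,u'_i)=(x_i,y_i)$ otherwise. Since $\mu$ is a product distribution, $u$ and $u'$ are independent with law $\mu$. The cube $\sigma$ is the one defined by $(u,u',\pi)$. □

The *simulation at $(\theta,x)$* runs $\mathcal A$ and answers its $j$-th query $\phi_j$ by

$$\frac1m\sum_{l\le m}\big\langle\phi_j(w_{j,l}),\,h(\sigma(w_{j,l}))\big\rangle,\tag{2}$$

rounded to the nearest multiple of $\tau/2$. For a fixed model, the whole run depends only on $\sigma$ and $w$. We define $f_{h,\theta}(x)$ to be the value at $b$ of the classifier that it outputs.

Let $e=\eta-h$ and $g=\phi_J/c$. Then

$$|g(a)|\le1,\qquad|\langle g(a),e(x)\rangle|\le1,\qquad\|e\|_2^2\le c.$$

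The *defect* of the model is

$$\Delta(h)=\mathbb E_{\sigma,w,J}\Big[\big(\mathbb E_a\langle g(a),e(\sigma(a))\rangle\big)^2\Big].$$

**Proposition 5** *For every model $h$,*

$$\mathbb E_\theta[\mathrm{err}(f_{h,\theta})]\le\mathbb E_\sigma[\mathrm{err}_{\mathcal A}(\sigma)]+\frac{qc^2}{\tau^2}\big(16\xi+4\Delta(h)\big).$$

**Proof** Rounding changes an answer by at most $\tau/4$. So the $j$-th answer is valid unless one of two events occurs.

The first event is that (2) is more than $\tau/4$ from $\mathbb E_a\langle\phi_j(a),h(\sigma(a))\rangle$. The points $w_{j,l}$ are independent of $(\sigma,\phi_j)$. By Chebyshev's inequality this event has probability at most $16c^2\xi/\tau^2$.

The second event is that $|\mathbb E_a\langle\phi_j(a),e(\sigma(a))\rangle|>\tau/2$. By Markov's inequality, its probabilities sum over $j$ to at most $4qc^2\Delta(h)/\tau^2$.

Now condition on a pair $(\sigma,w)$ for which all the answers are valid. By Proposition 4, $b$ is still uniform. Since $x=\sigma(b)$, the conditional error is at most $\mathrm{err}_{\mathcal A}(\sigma)$. □

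### 3.2 Constructing features

The model $h$ is fixed throughout this subsection.

#### 3.2.1 An operator that detects the defect

Call a frame *good* if $b$ and $b'$ are at Hamming distance at least $k/4$ from each other and from every $w_{j,l}$. By Hoeffding's inequality, a frame fails to be good with probability at most

$$(2qm+1)\exp(-k/8)\le\xi.$$

This inequality determines $C$. It is our only use of the hypothesis $k\ge C\log M$.

For a good frame, define

$$(K_\theta F)(x)=g(b)\,\big\langle g(b'),F(\theta_{b'}(x))\big\rangle,$$

where $g$ comes from the simulation at $(\theta,x)$. For other frames put $K_\theta=0$. Let $K=\mathbb E_\theta K_\theta$.

**Proposition 6** *For $p\in\{1,2\}$ and every $F$, we have $\mathbb E_\theta\|K_\theta F\|_p^p\le\|F\|_p^p$. The operator $K$ is self-adjoint, has norm at most $1$, and satisfies $(e,Ke)\ge\Delta(h)-\xi$.*

**Proof** We have $|(K_\theta F)(x)|\le|F(\sigma(b'))|$, and $\sigma(b')$ has law $\mu$. This proves the first claim, and the bound on the norm follows by convexity. Next,

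$$(F',KF)=\mathbb E\Big[1_{\text{good}}\,\big\langle g(b),F'(\sigma(b))\big\rangle\,\big\langle g(b'),F(\sigma(b'))\big\rangle\Big].$$

Given $(\sigma,w,J)$, the function $g$ is fixed and $b,b'$ are independent and uniform. Goodness is symmetric in $b$ and $b'$, so the expression is symmetric in $F$ and $F'$.

Take $F=F'=e$. Without the indicator, the expectation equals $\Delta(h)$. The indicator changes it by at most $\xi$. □

#### 3.2.2 A tree of frames

Draw a complete $B$-ary tree of depth $L$, with an independent frame on each edge. Consider a branch from the root to a leaf whose frames $\theta^1,\dots,\theta^L$ are all good. Apply their overwrites $\theta^1_{b'},\dots,\theta^L_{b'}$ to $x$ in this order, each frame using its own $b'$. If $R$ is the set of attributes that are never overwritten, this composite map has a range of $|\Sigma|^{|R|}$ points.

For each point $o$ of this range and each class $\alpha$, we create the *feature*

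$$K_{\theta^1}\cdots K_{\theta^L}\,I_{o,\alpha}.$$

Here $I_{o,\alpha}$ equals the $\alpha$-th unit vector at $o$ and vanishes elsewhere. A feature has Euclidean norm at most $1$ at every point. It can be computed from $h$ and the frames, without any labels.

**Proposition 7** *There is a function $F_0$ with $(e,F_0)=\|F_0\|_2^2\ge\Delta(h)-2\xi$. There are also functions $U$ and $\bar U$, depending on the tree, such that*

$$\mathbb E\,U=F_0,\qquad\mathbb E\|U\|_2^2\le\tfrac32\|F_0\|_2^2,\qquad\mathbb E\|U-\bar U\|_1\le\xi/c,$$

*and $\bar U$ is a linear combination of the features with coefficients in $[-H,H]$.*

**Proof** Let $F_0$ be the orthogonal projection of $e$ on the span of the eigenvectors of $K$ with eigenvalue greater than $\lambda$. Then $(e,F_0)=\|F_0\|_2^2$, and Proposition 6 gives

$$\Delta(h)-\xi\le(e,Ke)\le\|F_0\|_2^2+\lambda c=\|F_0\|_2^2+\xi.$$

The operator $K$ is invertible on this span. Put $F_j=K^{-j}F_0$, so that $KF_{j+1}=F_j$ and $\|F_j\|_2\le\lambda^{-j}\|F_0\|_2$.

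Attach $F_L$ to every leaf of the tree. To each inner node attach the average of $K_\theta U'$ over its $B$ outgoing edges, where $\theta$ is the frame of the edge and $U'$ is the function attached to the child. The root receives

$$U=B^{-L}\sum_{\text{branches}}K_{\theta^1}\cdots K_{\theta^L}F_L .$$

By induction, a function attached at depth $j$ has mean $F_j$. Let $V_j$ be its expected squared distance from $F_j$. The $B$ terms of each average are independent, and each frame is independent of the subtree below it. Proposition 6 therefore gives

$$V_L=0,\qquad V_j\le\frac{\|F_{j+1}\|_2^2+V_{j+1}}B .$$

As in the Kesten–Stigum computation [KS66], the branching outweighs the growth of the norms:

$$V_0\le\|F_0\|_2^2\sum_{j\ge1}(B\lambda^2)^{-j}=\tfrac12\|F_0\|_2^2 .$$

Finally, let $\bar F$ equal $F_L$ where $|F_L|\le H$, and $0$ elsewhere. Define $\bar U$ like $U$, with $\bar F$ in place of $F_L$. It is the combination of the features with coefficients $B^{-L}\bar F(o)_\alpha$. Proposition 6 with $p=1$ gives

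$$\mathbb E\|U-\bar U\|_1\le\|F_L-\bar F\|_1\le\frac{\|F_L\|_2^2}H\le\frac\xi c.\qquad\square$$

### 3.3 Combining features

The model is stored as a *score* $z:X\to\mathbb R^c$. We set $h=\mathrm{clip}(z)$, where each coordinate is clipped to $[0,1]$. Let $\Psi(r)=\int_0^r\mathrm{clip}(r')\,dr'$. We use the matching loss [AHW95]

$$\Phi(z)=\mathbb E_\mu\Big[\sum_\alpha\Psi(z_\alpha(x))-\langle\eta(x),z(x)\rangle\Big].$$

It is convex, and $\Phi(0)=0$. Since $\Psi(r)-\eta_\alpha r\ge-\eta_\alpha^2/2$, we have $\Phi\ge-1/2$. Since clipping is $1$-Lipschitz and takes values in $[0,1]$,

$$\Phi(z+F)\le\Phi(z)-(e,F)+\tfrac12\|F\|_2^2,\qquad|\Phi(z)-\Phi(z')|\le\sqrt c\,\|z-z'\|_1.\tag{3}$$

One run of IRC is as follows.

1. Put $z_0=0$.
2. For $i=1,\dots,m$, construct the features of a fresh tree, using the model $h_{i-1}=\mathrm{clip}(z_{i-1})$. Among their combinations $F$ with coefficients in $[-H,H]$, find one that minimizes $\Phi(z_{i-1}+F)$ to within $\xi$. Put $z_i=z_{i-1}+F$.
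3. Draw $i$ uniformly from $\{0,\dots,m-1\}$, draw a fresh frame $\theta$, and output $f_{h_i,\theta}$.

Step 2 minimizes a convex Lipschitz function over a box. Its partial derivative along a feature $F'$ is $(\mathrm{clip}(z_{i-1}+F)-\eta,F')$, which statistical queries estimate.

We use projected gradient descent with approximate gradients (see [FGV17]). For diameter $r$, Lipschitz constant $G$ and gradient error $\gamma\le G$, the average of $I$ iterates is within $O(rG/\sqrt I)+r\gamma$ of the minimum. So the number of queries and their inverse tolerance are polynomial in $H$, $m$ and the number of features.

**Proposition 8** *The output of a run has expected error at most $\mathbb E_\sigma[\mathrm{err}_{\mathcal A}(\sigma)]+\varepsilon/3$.*

**Proof** Condition on $z_{i-1}$ and apply Proposition 7. By (3),

$$\mathbb E\,\Phi(z_{i-1}+U)\le\Phi(z_{i-1})-\tfrac14\|F_0\|_2^2 .$$

Replacing $U$ by $\bar U$ costs at most $\xi$ in expectation. Approximate minimization costs another $\xi$. Hence

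$$\mathbb E\,\Phi(z_i)\le\Phi(z_{i-1})-\tfrac14\Delta(h_{i-1})+\tfrac52\xi .$$

Sum over the rounds and use $\Phi\ge-1/2$. This gives

$$\frac1m\sum_{i=0}^{m-1}\mathbb E\,\Delta(h_i)\le\frac2m+10\xi=12\xi .$$

By Proposition 5, the excess error is at most $64\xi qc^2/\tau^2<\varepsilon/3$. □

### 3.4 Evaluating the model

Each model calls the previous one many times, so plain recursion would take time exponential in $m$. But every call overwrites a random part of the instance. We show that the recursion therefore meets few *distinct* points.

Condition on the points $b,b',w$ of all the frames. This determines which frames are good. In a good frame, each of the maps $\theta_{b'}$ and $\theta_{w_{j,l}}$ overwrites every attribute independently with probability at least $\delta/4$.

Compose at least $L$ such maps, taken from distinct frames. The attributes then survive independently, each with probability at most $(1-\delta/4)^L\le n^{-2}$. The expected size of the range of the composite is at most

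$$(1+|\Sigma|/n^2)^n<3.\tag{4}$$

To evaluate the features of round $i$ at $x$, we need $h_{i-1}$ only at points of the following form. Follow $j\le L$ good edges from the root of tree $i$. Apply the overwrite $\theta_{b'}$ of each of the first $j-1$ edges, and then one of the $qm$ overwrites $\theta_w$ of the last edge. We name this map a *call of length $j$*. Over all rounds there are at most $qm^2B^j$ calls of length $j$.

A *chain* is a sequence of calls from strictly decreasing rounds. Its length is the sum of their lengths, and all its frames are distinct. Every point met in the recursive evaluation of a model at $x$ is the image of $x$ under a chain, possibly the empty one. An integer $\ell$ has at most $2^\ell$ ordered decompositions. So there are at most $\Lambda^\ell$ chains of length $\ell$, where $\Lambda=2qm^2B$.

Let $Z$ be the sum of the sizes of the ranges of all chains with length in $[L,2L)$, and of all good branches of the $m$ trees. By (4), $\mathbb EZ\le6\Lambda^{2L}$. The number $Z$ depends only on the frames. It can be computed by counting surviving attributes, without listing the ranges.

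**Proposition 9** *A run has at most $cZ$ features. Each of its models can be evaluated at any point in time $\mathrm{poly}(T,k,Z,\Lambda^L)$.*

**Proof** The first claim follows from the definition of the features.

There are at most $\Lambda^L$ chains of length less than $L$. Any other chain has a shortest final segment of calls with length at least $L$, and that segment has length less than $2L$. The image of $x$ under the chain lies in the range of this segment. So the recursion meets at most $\Lambda^L+Z$ points.

Store the value computed for each pair of a round and a point. There are at most $m(\Lambda^L+Z)$ pairs. Each needs at most one simulation per edge of a tree, followed by a sum over the features. The answers in a simulation are rounded and its queries are written in time $T$, so the lengths of the numbers do not compound from one round to the next. □

**Proof of Theorem 1** Draw all the trees at the start of a run. If $Z>36\Lambda^{2L}/\varepsilon$, abandon the run and output a constant classifier. This has probability at most $\varepsilon/6$. By Proposition 9 and §3.3, a run now takes time $\mathrm{poly}(T,k)M^{O(L)}$.

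Put $\beta=\mathbb E_\sigma[\mathrm{err}_{\mathcal A}(\sigma)]$. By Proposition 8, the expected error of a run is at most $\beta+\varepsilon/2$. By Markov's inequality, its error is at most $\beta+3\varepsilon/4$ with probability at least $\varepsilon/8$.

Perform $O(1/\varepsilon)$ runs with fresh randomness. Estimate their errors to within $\varepsilon/8$ and keep the best. With probability at least $0.995$, its error is at most $\beta+\varepsilon$.

The number of statistical queries and their inverse tolerance are $M^{O(L)}$. So $M^{O(L)}$ random examples answer all of them validly with probability at least $0.995$. Since $L=O((\log n)/\delta)$, the theorem follows. □

## 4 Discussion

Nock and Gascuel bounded the length of the monomials to obtain learnability, and kept the votes in $\{-1,0,1\}$ in their practical algorithm. For independent attributes, committees free of both restrictions can be learned within the time known for DNF. In the statistical query model, the size of the votes does not affect the order of the exponent. The proof uses no margin and no low-degree approximation of the target, and it does not rely on the Gotsman–Linial bound.

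The result has three limits. First, IRC outputs a circuit, so it does not produce the readable rules that motivated [NG95]. We do not know whether a committee can be output in the same time. Second, independence of the attributes is essential to Proposition 4. Third, Theorem 2 allows only one level of unrestricted votes.

Theorem 1 suggests a way to go further. To combine several such committees, it would suffice to learn Boolean combinations of machines of degree $d$ on $k=\mathrm{poly}(d,\log(1/\varepsilon))$ bits with statistical query complexity $2^{o(k)}$.
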